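# A Short Convergence Proof for Learning from Firing Times in a Spiking Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruf and Schmitt proved that a synapse of a noise-free spiking neuron can learn a weight encoded by the interval between two input spikes. Their result requires a bounded learning rate, a target in the admissible range of weights, and firing during the linear rise of the postsynaptic potential. Their proof applies a fixed point theorem to two nonlinear maps. We derive the same result from a single identity, which shows that each learning cycle replaces the weight by a convex combination of itself and the target. The argument covers the same learning rates and initial weights, and its bound on the convergence rate is at least as good. We also give a short proof for their parallel rule for nonnegative, normalized weight vectors.

**Key words:** convergence, convex combination, Hebbian learning, spiking neuron, supervised learning, temporal coding

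## 1. Introduction

A neuron that works in temporal coding receives numbers as time differences between spikes, but it has to store them as synaptic weights. It is therefore natural to ask whether a synapse can convert the one into the other, using only the spikes that it observes.

Ruf and Schmitt [7] answered this question for the neuron model of Maass [4]. In their monosynaptic rule the weight changes in proportion to the time by which the output spike misses the second of two input spikes. Their main theorem says that, if the potential rises linearly and the learning rate is suitably bounded, the weight converges to any admissible target encoded in this way. They return to the subject in [8], and Ruf does so in his thesis [6]. Supervised learning of firing times is surveyed in [2], and convergence results for other timing-based rules can be found in [1, 3].

The proof in [7] is the only proof of this theorem known to us, although we have not been able to consult the full texts of [6, 8]. It treats weights above and below the target separately. On each side it solves for the firing time and derives a nonlinear map. It then shows by differentiation that the map preserves an interval and is contractive there, and it invokes the contraction mapping theorem.

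In this article we show that one subtraction in the threshold equation makes this analysis unnecessary. The timing error is a positive multiple of the weight error, and the bound on the learning rate ensures that the correction does not overshoot. No derivative or fixed point theorem is needed, and one estimate covers both sides of the target.

The model, the rules and the convergence statements are due to Ruf and Schmitt. Their two formulas for the weight change are algebraically equivalent to our identity, so our contribution is the shorter route to convergence. We keep track of the spikes that arrive before the neuron fires, which Mostafa [5] calls the causal set. The resulting update has the form of a one-dimensional Widrow–Hoff rule [9], and the final step of our proof is the standard one for such rules.

Section 2 describes the model, and Section 3 proves the main theorem. Section 4 treats the second theorem of [7], which concerns several synapses. No result from the literature is used in the proofs.

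## 2. Basic Assumptions and Definitions

We use the noise-free model of [7]. Let a neuron $u$ be connected to a neuron $v$ by an excitatory synapse of weight $w$. Weights in this model are nonnegative. Presynaptic spikes are timed by their arrival at the synapse, so delays play no role.

A spike arriving at time $s$ adds $w\,\varepsilon(t-s)$ to the potential of $v$ at time $t$. The response function $\varepsilon$ has an initial linear segment of length $\delta$:

$$\varepsilon(t)=0 \quad\text{for } t\le 0, \qquad \varepsilon(t)=t \quad\text{for } 0\le t\le\delta .$$

Without input the potential equals a constant $P_v^{\rm rest}$. The neuron fires when its potential first reaches the threshold $\Theta>P_v^{\rm rest}$.

A *learning cycle* begins with $v$ at rest. Two spikes of $u$ arrive at times $t_u<t_0$, and $v$ fires once, at time $t_v$. The weight is updated at the end of the cycle. We write

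$$\theta=\Theta-P_v^{\rm rest},\qquad T=t_0-t_u,\qquad \widetilde w=\theta/T .$$

These quantities are the same in all cycles, and $\widetilde w$ is called the *target*.

The initial weight is taken from an interval $[w_{\min},w_{\max}]$ with $w_{\min}>0$. We make two assumptions, both of which are also used in [7].

**(A)** *For $w\ge w_{\min}$ the neuron fires within the linear segment, that is, $t_v\le t_u+\delta$.* Firing within this segment is required in [7] in the discussion after Theorem 1. It suffices to require it for $w=w_{\min}$, since a larger weight makes $v$ fire earlier. It holds, for instance, if $\delta\ge\theta/w_{\min}$.

**(B)** *The target satisfies $\widetilde w\ge w_{\min}$.* The proof in [7] works on the intervals $[w_{\min},\widetilde w]$ and $[\widetilde w,w_{\max}]$, and so tacitly assumes $\widetilde w\in[w_{\min},w_{\max}]$. We need only the lower bound, and we show in Section 3 that it cannot be omitted.

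## 3. Monosynaptic Learning

The monosynaptic rule of [7] changes the weight after each cycle by

$$\Delta w=\eta\,(t_v-t_0), \tag{1}$$

where $\eta$ is a fixed learning rate. Let $w^{(n)}$ denote the weight after $n$ cycles.

THEOREM 1 (Ruf and Schmitt). *Assume (A) and (B), and let $0<\eta\le w_{\min}^2/\theta$. Then, for every initial weight $w^{(0)}\in[w_{\min},w_{\max}]$, the weights generated by rule (1) converge to $\widetilde w=(\Theta-P_v^{\rm rest})/(t_0-t_u)$. More precisely, with $M=\max(w^{(0)},\widetilde w)$,*

$$|w^{(n)}-\widetilde w|\le\Big(1-\frac{\eta T}{2M}\Big)^{n}\,|w^{(0)}-\widetilde w| . \tag{2}$$

*Proof.* Consider a cycle with weight $w\in[w_{\min},M]$, and let $k\in\{1,2\}$ be the number of spikes that arrive before $t_v$. By (A) the threshold equation reads

$$w(t_v-t_u)+(k-1)\,w(t_v-t_0)=\theta=\widetilde wT .$$

Subtracting $w(t_0-t_u)=wT$ gives

$$kw\,(t_v-t_0)=T\,(\widetilde w-w). \tag{3}$$

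Hence the new weight is

$$w+\Delta w=(1-\gamma)\,w+\gamma\,\widetilde w,\qquad\text{where } \gamma=\frac{\eta T}{kw}.$$

Since $\eta T=\eta\theta/\widetilde w\le w_{\min}^2/\widetilde w\le w_{\min}\le w$, we have $\eta T/(2M)\le\gamma\le1$. The new weight therefore lies between $w$ and $\widetilde w$, hence again in $[w_{\min},M]$, and its distance from $\widetilde w$ is $(1-\gamma)|w-\widetilde w|$. Induction on $n$ gives (2). □

The following remarks are not needed for the proof.

*Convergence rate.* By (3), we have $k=2$ exactly when $w<\widetilde w$. The weight never crosses the target, so $k$ has the same value in all cycles with $w\ne\widetilde w$. The factor in (2) can thus be replaced by

$$1-\frac{\eta T}{kM}=1-\frac{\mu}{\widetilde wM},\qquad\text{where } \mu=\frac{\eta\theta}{k}.$$

The factor obtained in [7], where $\widetilde w\le w_{\max}$, is $1-\mu/w_{\max}^2$ with the same $\mu$. Ours is never larger, and it is strictly smaller if $\widetilde w<w_{\max}$.

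*The role of (B).* Take $\theta=2$, $T=1$, $\delta=2$, $w_{\min}=4$ and $\eta=6$. Then (A) holds and $\eta\le w_{\min}^2/\theta=8$, but $\widetilde w=2<w_{\min}$. The weight $4$ gives $t_v-t_0=-1/2$ and is changed to $1$. The weight $1$ gives $t_v-t_0=1/2$ and is changed back to $4$. Thus the weights do not converge. If they were clipped to $[w_{\min},w_{\max}]$, they could not approach $\widetilde w$ either.

*Nonlinear responses.* The number $k$ enters the proof only as the slope of

$$E(t)=\varepsilon(t-t_u)+\varepsilon(t-t_0)$$

between $t_0$ and $t_v$. Suppose that, instead of being linear, $\varepsilon$ has all its difference quotients on $[0,\delta]$ in an interval $[a,b]$ with $a>0$. Let $T\le\delta$, define the target by $\widetilde w=\theta/\varepsilon(T)$, and retain the inequalities in (A) and (B). Then $E(t_v)-E(t_0)=k(t_v-t_0)$ for some real $k\in[a,2b]$. Since $wE(t_v)=\widetilde w\,\varepsilon(T)$ and $E(t_0)=\varepsilon(T)$, identity (3) holds with $\varepsilon(T)$ in place of $T$. For $0<\eta\le a\,w_{\min}^2/\theta$ we get

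$$\frac{\eta\,\varepsilon(T)}{2bM}\le\gamma=\frac{\eta\theta}{kw\widetilde w}\le1,$$

and geometric convergence follows as before.

## 4. Parallel Learning

In the second rule of [7], the neuron $v$ has excitatory synapses from $u_1,\dots,u_n$, with weight vector $\underline w$. The target $\underline{\widetilde w}$ is a weight vector of Euclidean norm $1$. Auxiliary inputs force $v$ to fire at time $t_0$, and the spike of $u_i$ arrives at time $t_{u_i}=t_0-\widetilde w_i$. The $i$-th weight is increased by $\eta(t_0-t_{u_i})$, after which the vector is normalized. Thus

$$\underline w^{(m+1)}=\frac{\underline w^{(m)}+\eta\,\underline{\widetilde w}}{\|\underline w^{(m)}+\eta\,\underline{\widetilde w}\|}. \tag{4}$$

The proof in [7] shows that the square of $\underline w^{(m)}\cdot\underline{\widetilde w}$ increases. We follow the component orthogonal to the target instead, as in the usual analysis of the power method. This identifies the limit directly.

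THEOREM 2 (Ruf and Schmitt). *Let $\underline{\widetilde w}$ be a unit vector with nonnegative entries, and let $\eta>0$. Then, for every initial vector with nonnegative entries, the sequence (4) converges to $\underline{\widetilde w}$.*

*Proof.* For $m\ge1$ the vector $\underline w^{(m)}$ is a unit vector with nonnegative entries. We may therefore write $\underline w^{(m)}=\alpha_m\underline{\widetilde w}+\underline r_m$ with $\alpha_m\ge0$ and $\underline r_m\perp\underline{\widetilde w}$. Adding $\eta\,\underline{\widetilde w}$ leaves $\underline r_m$ unchanged, and normalizing divides it by

$$\sqrt{1+2\eta\alpha_m+\eta^2}\ \ge\ \sqrt{1+\eta^2}\ >\ 1 .$$

Hence $\underline r_m\to0$ and $\alpha_m=\sqrt{1-\|\underline r_m\|^2}\to1$. □

Nonnegativity is part of the model, so the theorem covers all initial weight vectors admitted in [7]. It would fail for arbitrary real vectors, because $-\underline{\widetilde w}$ is a fixed point of (4) when $\eta<1$.

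## 5. Conclusions

Under the assumptions of Ruf and Schmitt, the monosynaptic rule moves the weight a fraction of the way to its target in every cycle. This fraction is at most one and is bounded away from zero, which proves their theorem together with its convergence rate. The same reasoning applies, with a rescaled bound on the learning rate, to responses whose initial slope lies between two positive constants. Like [7], we have considered only noise-free neurons and a fixed input pattern.
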